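# A short proof that the spectral simplex method does not cycle

Claude

*Autonomous unpublished manuscript*

**Abstract** The spectral simplex method maximizes the spectral radius over a product family of nonnegative matrices by changing one row at a time. Protasov proved that if the leading eigenvalue of the first matrix has geometric multiplicity one, then the same holds at every iteration and no cycling occurs. We give a short proof of this theorem, which uses only the existence of a nonnegative leading eigenvector and the Neumann series. The first assertion follows by intersecting an eigenspace with a hyperplane. The second follows because the vector $(tI-A)^{-1}e$ would increase at every step of a cycle. For finite or polyhedral row sets, the same arguments recover Protasov's termination theorems for maximization (over an irreducible family, with a first matrix as above) and for his modified minimization method.

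**Keywords** Nonnegative matrix · Spectral radius · Product family · Cycling · Resolvent

**Mathematics Subject Classification** 15B48 · 90C26 · 15A42

## 1 Introduction

The spectral radius is difficult to optimize over a general set of matrices. The task becomes tractable when the matrices are nonnegative and their rows can be selected independently.

**Definition 1** Let $\mathcal F_1,\dots,\mathcal F_d\subset\mathbb R^d_+$ be nonempty compact sets, the *uncertainty sets*. The *product family* $\mathcal A$ consists of the $d\times d$ matrices whose $i$th row lies in $\mathcal F_i$ for every $i$.

The spectral simplex method was proposed for such families by Nesterov and Protasov [9]. It computes a leading eigenvector of the current matrix and exchanges one row for a row having a larger scalar product with that vector. For positive matrices, each exchange increases the spectral radius. When zeros are allowed, the radius can stall and the method can cycle. The fundamental theorem of Protasov [10, Theorem 1] rules this out if the first matrix has a simple leading eigenvector. Moreover, all later matrices then have simple leading eigenvectors too.

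The proof in [10] treats simplicity in two cases. If the radius stalls, it counts ranks. If the radius grows, it interpolates characteristic polynomials, excludes even multiplicities by continuity, and reduces odd multiplicities to even ones through the Frobenius normal form. Cycling is then excluded by perturbing to positive matrices, which requires continuity of eigenvectors and strict growth of the radius in the positive case. Cvetković and Protasov [4] quote this theorem and extend the perturbation approach to exchanges of several rows; see also [3]. A related policy iteration for irreducible matrices is studied in [1]. We know of no other proof of the whole theorem.

Our aim is a proof that needs none of this machinery. Simplicity is obtained from one observation: the old and the new matrix agree on a hyperplane. Cycling is excluded by one linear identity. The ingredients are classical, and Remark 1 credits them. The theorems themselves are Protasov's, and only the proofs are claimed as new.

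Section 2 recalls the method. The fundamental theorem is proved in Sects. 3.1 and 3.2. Sections 3.3 and 4, which are not needed for that proof, derive the termination theorems [10, Theorems 2 and 3].

We write $(\cdot,\cdot)$ for the scalar product, $e_j$ for the basis vectors, $e$ for the vector of ones, and $\|x\|=\sum_i|x_i|$. Inequalities are entrywise, and $x\gneq y$ means that $x\ge y$ and $x\neq y$.

## 2 The method. Statement of the problem

### 2.1 Definitions and standard facts

A *leading eigenvector* of a matrix $A\ge0$ is a vector $v\ge 0$ with $Av=\rho(A)v$, normalized by $\|v\|=1$. As in [10], it is called *simple* if $\dim\ker(\rho(A)I-A)=1$. The algebraic multiplicity is not restricted.

We use two textbook facts [6, Theorem 8.3.1 and Sect. 5.6]. Every matrix $A\ge 0$ has a leading eigenvector, and

$$
(tI-A)^{-1}=\sum_{n\ge0}t^{-n-1}A^n\ \ge\ t^{-1}I\qquad\text{for } t>\rho(A). \tag{1}
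$$

They give the usual Collatz–Wielandt bounds. Only part (a) is needed for the fundamental theorem.

**Lemma 1** *Let $B\ge0$.*

*(a) If $x\gneq0$ and $Bx\ge tx$, then $\rho(B)\ge t$.*

*(b) If $x>0$ and $Bx\le tx$, then $\rho(B)\le t$.*

*Proof* (a) If $t>\rho(B)$, multiplying $(tI-B)x\le0$ by $(tI-B)^{-1}\geq 0$ gives $x\le0$, a contradiction. (b) Take the scalar product with a leading eigenvector of $B^T$. $\square$

### 2.2 The algorithm

At the $k$th iteration we have a matrix $A_k\ge0$ and a leading eigenvector $v_k$ of it. We look for a row, say the $j_k$th, whose uncertainty set contains a vector with a larger scalar product with $v_k$. If there is none, we stop. Otherwise we replace that row by a maximizer of the scalar product, taken at a vertex if the set is a polytope. Denoting by $c_k$ the new row minus the old one, we have

$$
A_{k+1}=A_k+e_{j_k}c_k^T\ \ge 0,\qquad (c_k,v_k)>0. \tag{2}
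$$

The fundamental theorem will be proved for every sequence satisfying (2). Thus it holds for all uncertainty sets and all rules for choosing the row, and $A_1$ need not belong to $\mathcal A$.

## 3 Maximizing the spectral radius

### 3.1 Two auxiliary propositions

**Proposition 1** *Let $A\ge0$ have a simple leading eigenvector $v$, and let $B=A+e_jc^T\ge0$. If $(c,v)\ne0$ and $\rho(B)\ge\rho(A)$, then $B$ has a simple leading eigenvector.*

*Proof* Suppose that $Bu=\rho(B)u$ and $(c,u)=0$. Then $Au=Bu=\rho(B)u$. Since $\rho(B)\ge\rho(A)$, the vector $u$ is a multiple of $v$ (the zero multiple if the inequality is strict). Now $(c,v)\neq0$ forces $u=0$. So $\ker(\rho(B)I-B)$ meets the hyperplane $c^\perp$ only at the origin, and its dimension is at most one. $\square$

**Proposition 2** *Let $A\ge0$ have a simple leading eigenvector $v$, and put $x(t)=(tI-A)^{-1}e$ for $t>\lambda=\rho(A)$. Then $x(t)/\|x(t)\|\to v$ as $t\downarrow\lambda$.*

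*Proof* Since $e\ge v$, (1) gives $x(t)\ge(tI-A)^{-1}v=v/(t-\lambda)$. Hence $\|x(t)\|\to\infty$, and the nonnegative unit vectors $y(t)=x(t)/\|x(t)\|$ satisfy
$$(tI-A)\,y(t)=e/\|x(t)\|\to0.$$
Every limit point of $y(t)$ is therefore a leading eigenvector of $A$, and so equals $v$. By compactness, $y(t)\to v$. $\square$

### 3.2 The fundamental theorem

**Theorem 1** *Let $A_1,A_2,\dots$ be a finite or infinite sequence of nonnegative matrices satisfying (2). If $A_1$ has a simple leading eigenvector, then so does every $A_k$, and no matrix occurs twice in the sequence.*

*Proof* By (2), $A_{k+1}v_k\ge A_kv_k=\rho(A_k)v_k$, so $\rho(A_{k+1})\ge\rho(A_k)$ by Lemma 1(a). Proposition 1 and induction show that every $v_k$ is simple.

Suppose that $A_p=A_q$ with $p<q$. Then $A_p,\dots,A_q$ have the same spectral radius $\lambda$. By (2) and Proposition 2, we can fix $t>\lambda$ so close to $\lambda$ that the vectors $x_k=(tI-A_k)^{-1}e$ satisfy $(c_k,x_k)>0$ for all $k=p,\dots,q-1$. Multiplying the equality $(tI-A_{k+1})x_k=e-(c_k,x_k)e_{j_k}$ by $(tI-A_{k+1})^{-1}$, we get

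$$
x_{k+1}-x_k=(c_k,x_k)\,(tI-A_{k+1})^{-1}e_{j_k}. \tag{3}
$$

By (1), the right-hand side is nonnegative and nonzero. Thus $x_q\gneq x_p$, which contradicts $A_q=A_p$. $\square$

*Example 1* The step
$$
A_1=\begin{pmatrix}0&0\\0&1\end{pmatrix}\ \longrightarrow\ A_2=\begin{pmatrix}1&1\\0&1\end{pmatrix}
$$
satisfies (2). The radius stalls, a Jordan block appears, and the leading eigenvector jumps from $e_2$ to $e_1$. The proof needs no separate case for such steps. Here $x_1=\bigl(\frac1t,\frac1{t-1}\bigr)^T$ increases to $x_2=\bigl(\frac{t}{(t-1)^2},\frac1{t-1}\bigr)^T$.

*Remark 1* The argument of Proposition 1 is the standard reason why a rank-one correction changes a geometric multiplicity by at most one; see, for example, [5]. The proof of Proposition 2 is the classical resolvent construction of a Perron vector; see [8] for a survey of proofs of Perron's theorem. Identity (3) is Howard's policy improvement step [7], for the transition matrix $A_k/t$ and a constant reward. The idea of comparing policies as the discount approaches its critical value goes back to Blackwell [2]. Policy improvement for reducible nonnegative matrices, under finer optimality criteria, was developed in [11, 12].

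There is also a direct link with [10]. The vector $x_k$ is a Perron vector of the positive matrix $A_k+\varepsilon ee^T$, with $\varepsilon=1/\|x_k\|$ and eigenvalue $t$. Protasov gives all matrices of a cycle the same $\varepsilon$ and compares their eigenvalues. We give them the same eigenvalue, which makes the vectors explicit and their comparison linear.

### 3.3 Termination at an optimal matrix

From now on, each uncertainty set is finite or a polytope. New rows are then drawn from finite sets, so a run can visit only finitely many matrices.

The family $\mathcal A$ is *irreducible* if its matrices have no common nontrivial invariant coordinate subspace. In that case its convex hull $\mathrm{co}(\mathcal A)$ contains an irreducible matrix, namely an average of members that together have every positive position occurring in $\mathcal A$. Such a matrix has a simple leading eigenvector by the Perron–Frobenius theorem [6, Theorem 8.4.4].

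**Theorem 2** *Let $\mathcal A$ be an irreducible product family whose uncertainty sets are finite or are polytopes. If $A_1\in\mathrm{co}(\mathcal A)$ has a simple leading eigenvector, then the method stops at a matrix $A_N$ with $\rho(A_N)=\max_{B\in\mathcal A}\rho(B)$.*

*Proof* The method stops by Theorem 1. Put $v=v_N$ and $\lambda=\rho(A_N)$. The stopping rule says that $Bv\le\lambda v$ for every $B\in\mathcal A$. Hence the support of $v$ spans a common invariant coordinate subspace, and so $v>0$. Lemma 1(b) gives $\rho(B)\le\lambda$ for all $B\in\mathcal A$.

Let $B'\in\mathcal A$ be composed of rows maximizing the scalar product with $v$. The $i$th row of $A_N$ lies in $\mathrm{co}(\mathcal F_i)$, so $B'v\ge A_Nv=\lambda v$. By Lemma 1(a), $\rho(B')\ge\lambda$. $\square$

## 4 Minimizing the spectral radius

### 4.1 The algorithm

The minimization method of [10] starts from any $A_1\in\mathcal A$ and proceeds in blocks of iterations. At the start of a block, we choose a leading eigenvector of the current matrix whose support $S$ is minimal by inclusion. A tilde denotes restriction of vectors to $S$ and of matrices to $S\times S$.

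Within the block, we take a leading eigenvector $\tilde v_k$ of $\tilde A_k$ and extend it by zeros to $v_k$. If the scalar product with $v_k$ can be decreased in some row $j_k\in S$, we replace that row by a minimizer, taken at a vertex in the polytope case. Otherwise we stop. Thus $A_{k+1}=A_k+e_{j_k}c_k^T$ with $(\tilde c_k,\tilde v_k)<0$. If $\rho(\tilde A_{k+1})<\rho(\tilde A_k)$, a new block starts with $A_{k+1}$.

### 4.2 Finite termination

**Theorem 3** *Let $\mathcal A$ be a product family whose uncertainty sets are finite or are polytopes. In each block of the minimization method, all the matrices $\tilde A_k$ have simple leading eigenvectors. The method stops after finitely many iterations, at a matrix of minimal spectral radius in $\mathcal A$.*

*Proof* Let a block start with a matrix $A$ and an eigenvector $v$, and put $\lambda=\rho(A)$. Since $Av=\lambda v$, the rows of $A$ outside $S$ vanish in the columns from $S$. These rows do not change during the block. Hence the spectrum of $A_k$ consists of that of $\tilde A_k$ and that of a fixed complementary submatrix $D$, with $\rho(D)\le\lambda=\rho(\tilde A)$.

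The eigenvector $\tilde v>0$ of $\tilde A$ is simple. Indeed, suppose that $u$ is a real eigenvector for $\lambda$ not proportional to $\tilde v$. Then $u-(\min_{i\in S} u_i/v_i)\,\tilde v$, extended by zeros and normalized, is a leading eigenvector of $A$ with smaller support.

Suppose that $\rho(\tilde A_k)=\lambda$, that $\tilde v_k$ is simple, and that a step is made. For all $t>\lambda$ close to $\lambda$, Proposition 2 shows that $x_k=(tI-\tilde A_k)^{-1}e>0$ satisfies $(\tilde c_k,x_k)<0$. Therefore $\tilde A_{k+1}x_k\le\tilde A_kx_k\le tx_k$. Applying Lemma 1(b) and letting $t\downarrow\lambda$, we get $\rho(\tilde A_{k+1})\le\lambda$. If the block continues, equality holds, and $\tilde v_{k+1}$ is simple by Proposition 1. This proves the first assertion.

Along a cycle inside a block, identity (3) for the restricted matrices, with a common $t$ close to $\lambda$, would give $x_k\gneq x_{k+1}$ at every step. This is impossible, so each block is finite.

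When the next block starts, $\lambda$ has left the spectrum of the $S\times S$ submatrix, while $D$ is unchanged. So either the spectral radius of the full matrix has decreased, or it is the same and its algebraic multiplicity has decreased. The first matrices of the blocks are thus pairwise distinct, and there are finitely many blocks.

At the last iteration, $Bv_N\ge\rho(A_N)v_N$ for all $B\in\mathcal A$. In the rows from $S$ this is the stopping rule, and in the other rows the right-hand side is zero. Lemma 1(a) gives $\rho(B)\ge\rho(A_N)$. $\square$
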